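# LEAST SQUARES IS ENOUGH FOR THE EXACT COST OF TASKWISE HONEST PREDICTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A learner that remembers every answer must still hedge on tasks it has never seen. The main theorem of *Perfect Memory Is Not Enough for Reliable Lifelong Prediction* gives the exact price of this hedging, under four measures of set size, when every task must be covered and at most $B$ answers can be queried in advance. We give a short, self-contained proof of the full theorem. The optimal query policy comes from a *least-squares fit*: the policy whose query probabilities are nearest to a feasible target cannot fall short of that target on any task. The argument inspects a single capacity constraint and needs no separation theorem, network flow, or greedy algorithm. On the statistical side, one inequality gives all four lower bounds, and one prediction rule attains them. With one further lemma, the same steps prove the lifetime version of the theorem.

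## 1 INTRODUCTION

A prediction set can be accurate on average over a stream of requests and still fail on nearly every request for a rare task. Anonymous (2026), cited below as [PM], therefore requires coverage for each task separately. The central result there, [PM, Theorem 3], determines the smallest set size compatible with that requirement under a hard query budget.

The substantial step is attainment. The lower bound minimizes over query probabilities that satisfy certain subset constraints, and one must find an actual policy that does as well as the minimizer. In [PM], the achievable region is shown to be downward closed. Its support function is then computed in every direction, using a greedy priority policy and summation by parts, and a separation theorem identifies the region. Three prediction rules complete the proof, with a separate lower bound for nonempty classification. *How much of this does the theorem need?*

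The cost can only fall when a task is queried more often, so it suffices to meet or exceed the target probabilities. Take the policy closest to the target. If some tasks fall short, redirect the whole budget to them with small probability. Their capacity constraint guarantees that they gain, and the only tasks that lose were already at or above target. The policy has moved closer, which is impossible.

**Contributions.**

1. **Query Allocation by Least Squares**: The argument just described replaces the polyhedral part of the proof (Section 3.3).
2. **One Bound and One Rule**: After normalization, the four size criteria share a lower bound and an attaining rule. Neither requires cases according to how likely a task is to be unresolved (Sections 3.1 and 3.2).
3. **Lifetime Coverage**: The same lemmas yield [PM, Theorem 6], including optimality at all horizons, without constructing the rank function of a capped polymatroid (Section 4).

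The theorems belong to [PM]; our contribution is the proof. Section 5 compares the two arguments, and Section 6 credits earlier ideas. Appendix A locates each proof, and Appendix B contains the whole proof of the main theorem.

## 2 PROBLEM FORMULATION: TASKWISE COVERAGE UNDER A QUERY BUDGET

**Tasks and queries.** Fix integers $n,B\ge0$, a level $0<\alpha<1$, and a known positive probability vector $\pi$ on $\mathcal J=[K]=\{1,\dots,K\}$. Task $j$ has an unknown response $a_j\in\mathcal A$. The learner sees $n$ independent tasks drawn from $\pi$, with their responses. Let $U$ be the set of tasks not drawn. The learner then reads the responses of a set $Q\subseteq U$ with $|Q|\le B$, and reports a set $C_j\subseteq\mathcal A$ if task $j$ is requested.

Queries may be sequential, randomized, and dependent on the responses already read. A query policy is *response-independent* if $Q$ is drawn from a distribution that depends only on $U$.

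Let $\omega$ collect the sampled task identities and the learner's random seed. Its law does not depend on $a$, and a run is determined by $\omega$ and the responses read. As in [PM], the indicator of $y\in C_j$ is jointly measurable in $(\omega,y)$. Task $j$ is *unresolved* on the event $E_j=\{j\in U\setminus Q\}$. Write

$$q_j=(1-\pi_j)^n,\qquad r_j(a)=\mathbb P_a(j\in Q),\qquad u_j(a)=\mathbb P_a(E_j)=q_j-r_j(a).$$

**Definition 1 (Honesty).** A procedure is *honest* if $\mathbb P_a(a_j\notin C_j)\le\alpha$ for all $a\in\mathcal A^{\mathcal J}$ and all $j$.

**Costs.** For an independent request $J\sim\pi$, the costs on the domains $\mathbb R$, $[-A,A]$, and $[M]$ are, respectively,

$$V_a=\mathbb P_a\{\operatorname{Leb}(C_J)=\infty\},\qquad W_a=\mathbb E_a\operatorname{Leb}(C_J),\qquad S_a=\mathbb E_a|C_J|.$$

Here $A>0$ and $M\ge2$. Put $\alpha_M=M\alpha/(M-1)$.

**Capacities.** For a vector $r$, write $r(S)=\sum_{j\in S}r_j$. Define

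$$F(S)=\mathbb E\min\{B,|U\cap S|\},\qquad \mathcal P=\{r\ge0:\ r(S)\le F(S)\text{ for all }S\subseteq\mathcal J\},$$

$$\Phi(b)=\min_{r\in\mathcal P}\sum_j\pi_j(q_j-r_j-b)_+. \tag{1}$$

The minimum exists because $\mathcal P$ is compact and contains $0$.

## 3 EXACT COSTS OF HONEST PREDICTION AND ACTIVE ALLOCATION

**Theorem 2 (Exact active costs; [PM, Theorem 3]).** *For every honest procedure and all $a$, $j$, and $y\in\mathcal A$,*

$$\mathbb P_a(y\in C_j,\ E_j)\ge(u_j(a)-\alpha)_+. \tag{2}$$

*At every $a$, on the respective domains,*

$$V_a\ge\Phi(\alpha),\qquad W_a\ge2A\,\Phi(\alpha),\qquad S_a\ge1-\alpha+(M-1)\Phi(\alpha). \tag{3}$$

*If classification sets are required to be nonempty, then*

$$S_a\ge1+(M-1)\Phi(\alpha_M). \tag{4}$$

*Each of the four cost bounds is attained, at all $a$ simultaneously, by an honest procedure whose query policy and randomization do not depend on the responses.*

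Proved in Appendix B.4.

For $B=0$ we have $\mathcal P=\{0\}$, which gives the passive costs of [PM, Theorem 2].

To treat the criteria together, give a prediction $C$ for task $j$ the *excess size* $s_j(C)\in[0,1]$ shown in Table 1. In every row, $s_j(\mathcal A)=1$ and $s_j(\{a_j\})=s_j(D)=0$.

**Table 1.** The four criteria. The label $Y$ is uniform on $[M]$ and independent of everything else.

| Row | Criterion | Excess size $s_j(C)$ | Threshold $b$ | Default set $D$ |
|---|---|---|---|---|
| 1 | $V_a$ | $\mathbf 1\{\operatorname{Leb}(C)=\infty\}$ | $\alpha$ | $\varnothing$ |
| 2 | $W_a$ | $\operatorname{Leb}(C)/(2A)$ | $\alpha$ | $\varnothing$ |
| 3 | $S_a$ | $\lvert C\setminus\{a_j\}\rvert/(M-1)$ | $\alpha$ | $\varnothing$ |
| 4 | $S_a$, nonempty sets | $(\lvert C\rvert-1)/(M-1)$ | $\alpha_M$ | $\{Y\}$ |

With $R_a=\sum_j\pi_j\mathbb E_a s_j(C_j)$, the four costs are, in order,

$$R_a,\qquad 2AR_a,\qquad \mathbb P_a(a_J\in C_J)+(M-1)R_a,\qquad 1+(M-1)R_a. \tag{5}$$

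From now on, fix any one row.

### 3.1 LOWER BOUNDS: EXCLUDED RESPONSES

**Lemma 3 (Exclusion).** *An honest procedure satisfies $\mathbb P_a(E_j,\ y\notin C_j)\le\alpha$ for all $a,j,y$.*

**Lemma 4 (From exclusion to size).** *Let $C$ be a jointly measurable random subset of $\mathcal A$, nonempty in row 4, under a finite measure $\mu$ of total mass $u$. If $\mu(y\notin C)\le\alpha$ for every $y\in\mathcal A$, then $\int s_j(C)\,d\mu\ge(u-b)_+$.*

Both are proved in Appendix B.1.

### 3.2 ATTAINMENT: ONE PREDICTION RULE

Fix a response-independent policy, so that its unresolved probabilities $u_j$ are known constants. Draw an independent $\xi$ uniformly from $(0,1)$, and set

$$Z_j=\begin{cases}u_j\xi&\text{on }E_j,\\ u_j+(1-u_j)\xi&\text{otherwise,}\end{cases}
\qquad
C_j=\begin{cases}D&\text{if }Z_j\le b,\\ \mathcal A&\text{if }Z_j>b\text{ and }j\text{ is unresolved},\\ \{a_j\}&\text{if }Z_j>b\text{ and }j\text{ is resolved}.\end{cases} \tag{6}$$

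The variable $Z_j$ arranges the runs along the unit interval, with the unresolved runs first. The rule gives up on an initial segment. Elsewhere it reports every response consistent with what it has seen.

**Lemma 5 (Attainment).** *Rule (6) is honest and has $\mathbb E_a s_j(C_j)=(u_j-b)_+$ for all $a,j$. In rows 1–3, its coverage is exactly $1-\alpha$.*

Proved in Appendix B.2.

### 3.3 ACTIVE ALLOCATION BY LEAST SQUARES

**Lemma 6 (The nearest policy meets the target).** *For every $r\in\mathcal P$, some response-independent policy has $\mathbb P(j\in Q)\ge r_j$ for all $j$.*

Proved in Appendix B.3.

Lemmas 3–5 show that an unresolved probability $u_j$ costs exactly $(u_j-b)_+$. Lemma 6 supplies a policy that minimizes the weighted sum of these costs.

## 4 LIFETIME COVERAGE AT ALL HORIZONS

Suppose that after the queries, independent requests from $\pi$ keep arriving and reveal their responses. Let $C_t(j)$ be the prediction made after $t$ of them, and let $V_{a,t},W_{a,t},S_{a,t}$ be the corresponding costs. *Lifetime coverage* requires

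$$\mathbb P_a\{a_j\notin C_t(j)\text{ for some }t\ge0\}\le\alpha\qquad\text{for all }a,j.$$

For a horizon $H\ge0$, put $v_j(H)=\sum_{t=0}^H(1-\pi_j)^t$ and $w_j(H)=\pi_jv_j(H)=1-(1-\pi_j)^{H+1}$. Let $\Gamma_H(b)$ be the minimum in (1) with the weights $\pi_j$ replaced by $w_j(H)$.

**Theorem 7 (Exact lifetime costs; [PM, Theorem 6]).** *Under lifetime coverage, the four costs of Table 1, summed over $t=0,\dots,H$, are at every $a$ at least*

$$\Gamma_H(\alpha),\qquad 2A\Gamma_H(\alpha),\qquad (H+1)(1-\alpha)+(M-1)\Gamma_H(\alpha),\qquad H+1+(M-1)\Gamma_H(\alpha_M),$$

*respectively. For each criterion, one procedure with lifetime coverage attains equality for all $a$ and $H$.*

Proved in Appendix C.2.

The attaining rule is again (6), with its random choices made once. Since $w_j(H)$ increases with $\pi_j$, the next lemma provides a single target for all horizons.

**Lemma 8 (A common minimizer).** *Fix $b\ge0$. Some $r^*\in\mathcal P$ minimizes $\sum_jw_j(q_j-r_j-b)_+$ over $\mathcal P$ simultaneously for all weights $w_1\ge\dots\ge w_K\ge0$.*

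Proved in Appendix C.1.

## 5 DISCUSSION: WHAT THE PROOF NO LONGER NEEDS

**Table 2.** The two proofs compared. The last row concerns only Theorem 7.

| Step | In [PM] | Here |
|---|---|---|
| Query policy | Downward closure, support functions, greedy priorities, summation by parts, strict separation (App. C.4) | One perturbation of the nearest policy |
| Size bounds | Three arguments, then a fourth for nonempty sets (Apps. C.1, D.1) | One averaged inequality |
| Prediction | Three rules, with cases according to $u_j$ (Apps. C.2, C.4, D.1) | Rule (6) |
| All horizons | Capped rank function, its monotonicity and submodularity, feasibility of its increments (App. C.5) | A union of tight sets |

**A single constraint.** Taking a nearest point is also the first step in the usual proof of the separation theorem. A proof by separation must then optimize an arbitrary linear functional over both regions, which is where sorting and summation by parts enter. Lemma 6 perturbs the nearest policy itself. Only the signs of the residuals matter, so only one subset constraint is used.

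**Analytic input.** The proof of Theorem 2 uses Tonelli's theorem, Fatou's lemma, and the existence of a minimum of a continuous function on a compact set. It imports no other result.

## 6 RELATED WORK

**Feasible allocations.** The statement of Lemma 6 is classical. It is a supply–demand theorem in the sense of Gale (1957), and a multi-unit relative of Border's (1991) theorem on reduced-form auctions. Hart and Reny (2015) give a simple proof of Border's theorem. Alaei et al. (2012) and Che et al. (2013) treat several units through network flows.

The closest antecedent of our argument is Fujishige's (1980) theorem that the negative coordinates of the minimum-norm base of a submodular function form a minimizing set. We borrow the idea of examining those coordinates. The proof of that theorem in Chakrabarty et al. (2014) uses the greedy algorithm and summation by parts, both of which we avoid by working with policies. Lemma 8 is an instance of Edmonds' (1970) greedy theorem, and we include the standard proof by tight sets.

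**Sizes of confidence sets.** Lemma 3 is the coupling of [PM, Lemma 15], reduced to one inclusion of events. Integrating over candidate responses goes back to Ghosh (1961) and Pratt (1961), and the limit used for the real line follows [PM, Lemma 16]. The variable $Z_j$ is the distributional transform of an indicator (see Rüschendorf, 2009). In row 3, rule (6) has the same law as the two-case classification rule of [PM]; writing it through $Z_j$ removes the cases and lets it serve all four criteria. The first-exclusion time in Appendix C.2 and the device of randomizing only once are from [PM, Appendix D.5].

## 7 CONCLUSION

The exact cost of taskwise coverage rests on three elementary facts. Excluding any given response while its task is unresolved has probability at most $\alpha$. One uniform variable spends that allowance optimally. The query policy nearest to a feasible target meets that target.

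## AI USE STATEMENT

This paper was written by an AI system. Its proofs have not been checked with a proof assistant.

## REFERENCES

Saeed Alaei, Hu Fu, Nima Haghpanah, Jason Hartline, and Azarakhsh Malekian. Bayesian optimal auctions via multi- to single-agent reduction. arXiv:1203.5099, 2012.

Anonymous. [PM] Perfect memory is not enough for reliable lifelong prediction. Manuscript under review for ICLR 2027, 2026.

Kim C. Border. Implementation of reduced form auctions: A geometric approach. *Econometrica*, 59(4):1175–1187, 1991.

Deeparnab Chakrabarty, Prateek Jain, and Pravesh Kothari. Provable submodular minimization using Wolfe's algorithm. arXiv:1411.0095, 2014.

Yeon-Koo Che, Jinwoo Kim, and Konrad Mierendorff. Generalized reduced-form auctions: A network-flow approach. *Econometrica*, 81(6):2487–2520, 2013.

Jack Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, pages 69–87. Gordon and Breach, 1970.

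Satoru Fujishige. Lexicographically optimal base of a polymatroid with respect to a weight vector. *Mathematics of Operations Research*, 5:186–196, 1980.

David Gale. A theorem on flows in networks. *Pacific Journal of Mathematics*, 7:1073–1082, 1957.

Jayanta K. Ghosh. On the relation among shortest confidence intervals of different types. *Calcutta Statistical Association Bulletin*, 10:147–152, 1961.

Sergiu Hart and Philip J. Reny. Implementation of reduced form mechanisms: A simple approach and a new characterization. *Economic Theory Bulletin*, 3(1):1–8, 2015.

John W. Pratt. Length of confidence intervals. *Journal of the American Statistical Association*, 56:549–567, 1961.

Ludger Rüschendorf. On the distributional transform, Sklar's theorem, and the empirical copula process. *Journal of Statistical Planning and Inference*, 139:3921–3927, 2009.

## A WHERE EACH RESULT IS PROVED

| Statement | Depends on | Proved in |
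|---|---|---|
| Lemmas 3 and 4 | Definitions only | B.1 |
| Lemma 5 | Definitions only | B.2 |
| Lemma 6 | Definitions only | B.3 |
| Theorem 2 | Lemmas 3–6 | B.4 |
| Lemma 8 | Definitions only | C.1 |
| Theorem 7 | Lemmas 4–6 and 8 | C.2 |

## B PROOF OF THE MAIN THEOREM

### B.1 EXCLUSION AND SIZE

*Proof of Lemma 3.* Let $a'$ be $a$ with $a_j$ replaced by $y$. Suppose that at $\omega$ the run under $a$ never reads $a_j$ and excludes $y$ from $C_j$. The run under $a'$ at the same $\omega$ is then identical, step by step, so it excludes the true response $a'_j=y$. By honesty at $a'$, the set of such $\omega$ has probability at most $\alpha$. □

*Proof of Lemma 4.* For any probability measure $\nu$ on $\mathcal A$, Tonelli's theorem gives

$$\int\nu(\mathcal A\setminus C)\,d\mu\le\alpha. \tag{7}$$

In rows 2, 3, and 4, take $\nu$ uniform on $[-A,A]$, $[M]\setminus\{a_j\}$, and $[M]$, respectively. Then $1-s_j(C)=(b/\alpha)\,\nu(\mathcal A\setminus C)$. In row 1, take $\nu_L$ uniform on $[-L,L]$ for $L=1,2,\dots$. Sets of finite length have $\nu_L(C)\to0$, so $1-s_j(C)\le\liminf_L\nu_L(\mathbb R\setminus C)$.

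Thus (7), with Fatou's lemma in row 1, yields $\int(1-s_j(C))\,d\mu\le b$. Since $\mu$ has mass $u$ and $s_j\ge0$, the claim follows. □

### B.2 THE PREDICTION RULE

*Proof of Lemma 5.* The event $E_j$ spreads its mass $u_j$ uniformly over $Z_j\in(0,u_j)$, and its complement spreads mass $1-u_j$ uniformly over $(u_j,1)$. Hence $Z_j$ is uniform on $(0,1)$, and $\mathbb P(E_j,\ Z_j>b)=(u_j-b)_+$. The excess size is $1$ on this event and $0$ elsewhere.

A miss occurs exactly when $Z_j\le b$ and $a_j\notin D$. This has probability $\alpha$ in rows 1–3, and $\min\{1,\alpha_M\}(1-1/M)\le\alpha$ in row 4. □

### B.3 THE NEAREST POLICY

*Proof of Lemma 6.* A response-independent policy consists of finitely many probability vectors, one for each value of $U$. By compactness, some policy has query probabilities $x_j=\mathbb P(j\in Q)$ that minimize $\|x-r\|_2^2$. Suppose that $S=\{j:x_j<r_j\}$ is nonempty.

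Form $Q'$ by keeping $Q\cap S$ and adding tasks of $U\cap S$, in index order, until there are $\min\{B,|U\cap S|\}$. This is another response-independent policy within budget. Its query probabilities satisfy

$$x'_j\ge x_j\ \ (j\in S),\qquad x'_j=0\le x_j\ \ (j\notin S),\qquad x'(S)=F(S)\ge r(S)>x(S).$$

So every term of $\delta=\sum_j(r_j-x_j)(x'_j-x_j)$ is nonnegative, and some term with $j\in S$ is positive. Using $Q'$ in place of $Q$ with probability $\varepsilon$ changes the squared distance to $r$ by

$$-2\varepsilon\delta+\varepsilon^2\|x'-x\|_2^2.$$

This is negative for small $\varepsilon>0$, a contradiction. □

### B.4 THE EXACT COSTS

*Proof of Theorem 2.* Subtracting the bound of Lemma 3 from $\mathbb P_a(E_j)=u_j(a)$ gives (2), since probabilities are nonnegative.

Every run has $|Q\cap S|\le\min\{B,|U\cap S|\}$ for all $S$, so $r(a)\in\mathcal P$, even for adaptive queries. By Lemma 3, Lemma 4 applies to $\mathbb P_a$ restricted to $E_j$. Therefore

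$$R_a\ge\sum_j\pi_j\big(q_j-r_j(a)-b\big)_+\ge\Phi(b).$$

Together with (5) and $\mathbb P_a(a_J\in C_J)\ge1-\alpha$, this proves (3) and (4).

For attainment, apply Lemma 6 to a minimizer $r$ of (1). The resulting policy has $u_j\le q_j-r_j$. By Lemma 5, rule (6) is honest and has $R_a=\sum_j\pi_j(u_j-b)_+\le\Phi(b)$ at every $a$, so $R_a=\Phi(b)$. Its coverage is exactly $1-\alpha$ in row 3, and its sets are nonempty in row 4. By (5), it attains the bound in each row. □

## C PROOFS OF THE LIFETIME RESULTS

### C.1 A COMMON MINIMIZER

*Proof of Lemma 8.* Put $c_j=(q_j-b)_+$, so that $(q_j-r_j-b)_+=(c_j-r_j)_+$ whenever $r_j\ge0$. Starting from $0$, raise coordinates $j=1,\dots,K$ in turn, each until it reaches $c_j$ or cannot increase within $\mathcal P$. Let $r^*$ be the result, and call $S$ *tight* if $r^*(S)=F(S)$.

If $r_j^*<c_j$, then some constraint $S\ni j$ stopped coordinate $j$ while all later coordinates were zero. Thus $r^*(S\cap[j])=F(S)\ge F(S\cap[j])$, so $j$ lies in a tight subset of $[j]$. Also, the union of two tight sets $S,S'$ is tight, because

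$$r^*(S\cup S')\ge F(S)+F(S')-F(S\cap S')\ge F(S\cup S').$$

The last step follows from concavity of $z\mapsto\min\{B,z\}$.

Fix $k$, and let $T$ be the union of all tight subsets of $[k]$. Then $T$ is tight and contains every $j\le k$ with $r^*_j<c_j$. Hence, for every $r\in\mathcal P$,

$$\sum_{j\le k}(c_j-r^*_j)_+=c(T)-F(T)\le c(T)-r(T)\le\sum_{j\le k}(c_j-r_j)_+.$$

Multiply by $w_k-w_{k+1}\ge0$, where $w_{K+1}=0$, and sum over $k$. □

### C.2 THE EXACT LIFETIME COSTS

*Proof of Theorem 7. Lower bound.* Include the later requests in $\omega$. Fix $a,j,H$, and let $E_{j,t}$ be the event that $a_j$ is still unread at time $t$. It has probability $u_j(a)(1-\pi_j)^t$.

For $y\in\mathcal A$, let $\tau$ be the first $t$ at which $E_{j,t}$ holds and $y\notin C_t(j)$. If $\tau<\infty$, the run with $a_j$ replaced by $y$ is identical through time $\tau$ and misses its true response at that time. Lifetime coverage therefore gives $\mathbb P_a(\tau<\infty)\le\alpha$. Requests after time $i$ are independent of $\{\tau=i\}$, so

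$$\sum_{t=0}^H\mathbb P_a\big(E_{j,t},\ y\notin C_t(j)\big)\le\sum_{t=0}^H\sum_{i=0}^t\mathbb P_a(\tau=i)(1-\pi_j)^{t-i}\le\alpha\,v_j(H).$$

On pairs $(\omega,t)$ with $0\le t\le H$, define $\mu(G\times\{t\})=\mathbb P_a(G\cap E_{j,t})/v_j(H)$. This measure has mass $u_j(a)$, and the last display is the hypothesis of Lemma 4 for the set $C_t(j)$. Consequently,

$$\sum_{t=0}^H\sum_j\pi_j\,\mathbb E_a s_j(C_t(j))\ge\sum_jw_j(H)\big(u_j(a)-b\big)_+\ge\Gamma_H(b), \tag{8}$$

since $r(a)\in\mathcal P$. Coverage is at least $1-\alpha$ at each time, so summing (5) over time gives the four bounds.

*Attainment.* Order the tasks by decreasing $\pi_j$, which also orders $w_j(H)$ for every $H$. Apply Lemma 6 to the vector $r^*$ of Lemma 8, obtaining a policy with $u_j\le q_j-r_j^*$. Draw $Z_j$ and $D$ once, at time $0$. At each time $t$, use the prediction in (6), with "unresolved" now meaning $E_{j,t}$.

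At every time, the miss event is the same event $\{Z_j\le b,\ a_j\notin D\}$. Lemma 5 therefore gives lifetime coverage, with coverage exactly $1-\alpha$ at each time in rows 1–3. Moreover,

$$\mathbb E_a s_j(C_t(j))=\mathbb P(E_{j,t},\ Z_j>b)=(u_j-b)_+(1-\pi_j)^t.$$

The left side of (8) is thus at most $\sum_jw_j(H)(q_j-r^*_j-b)_+=\Gamma_H(b)$, for all $a$ and $H$. By (5), equality holds for the chosen criterion. □
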